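\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\W}{\mathcal W}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\av}[1]{\left[#1\right]_n}
\newcommand{\head}[1]{\vskip 4mm\noindent #1\vskip 2mm}

\begin{document}

\noindent THE LOG-DETERMINANT COST ON MINI-BATCHES: ESTIMATION AND TEST
WITHOUT MOMENTS OF THE NOISE
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

A regression model with $d$ outputs can be fitted by minimising the
log-determinant of the covariance matrix of the residuals. Neural networks,
however, are trained on mini-batches, and this cost is not a sum over the
observations. We ask what is estimated when it is computed inside batches of a
fixed size $b$ and then averaged. For $b\geq d+3$, with residuals centred in
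each batch and a vanishing ridge term, the estimator is consistent for every
noise that is independent of the input and does not lie in a hyperplane. No
moment or symmetry of the noise is needed. If the projections of the noise have
uniformly bounded densities, the estimator is asymptotically normal at rate
$\sqrt n$. With a fixed partition into batches, the difference of the minimal
costs of two nested models, multiplied by $n(b-d-2)/b$, then has a $\chi^2$
limit. When the noise has a covariance matrix, the efficiency relative to
generalised least squares is at least $1-(2d+3)/b$, and it can be arbitrarily
large.

\head{1. INTRODUCTION}

We observe $n$ i.i.d.\ pairs $(Y_t,Z_t)\in\R^d\times\R^{d'}$ such that
\[
Y_t=F_{w^0}(Z_t)+\eps_t, \eqno(1)
\]
where
\begin{itemize}
\item $F_w$ is a known function of a parameter $w\in\W\subset\R^K$;
\item the noise $\eps_t$ is independent of $Z_t$ and has an unknown law $\mu$.
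\end{itemize}
We do not suppose that the noise is centred, or even integrable. A constant term
of the regression is therefore counted as part of the noise. The example to keep
in mind is the multilayer perceptron (MLP) without its output bias,
\[
F_w(z)=\sum_{j=1}^k\beta_j\tanh(\alpha_j^Tz+\tau_j),\qquad \beta_j\in\R^d .
\]

Rynkiewicz (2008) studies the cost function
\[
U_n(w)=\log\det\Big(\frac1n\sum_{t=1}^n(Y_t-F_w(Z_t))(Y_t-F_w(Z_t))^T\Big),
\]
which goes back to Box and Draper (1965). For a centred noise with covariance
matrix $\Gamma_0$, he shows that its minimiser behaves like the generalised
least squares (GLS) estimator that knows $\Gamma_0$. He also shows that $U_n$
gives a $\chi^2$ test for the number of parameters. He stresses that two moments
of the noise are enough.

\head{1.1. ESTIMATION ON MINI-BATCHES}

An MLP is usually trained by evaluating the cost on a few observations at a
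time. For the mean square error, this changes the algorithm and leaves the
objective as it is. For $U_n$ it changes the objective, because the logarithm and
the determinant do not commute with averaging. The covariance matrix of a batch
never converges, so it is not clear that the new objective is minimised anywhere
near $w^0$.

For $x=(x_1,\dots,x_b)\in(\R^d)^b$ with mean $\bar x$, put
\[
S(x)=\sum_{t=1}^b(x_t-\bar x)(x_t-\bar x)^T,\qquad
f_\delta(x)=\log\det\big(S(x)+\delta I_d\big).
\]
The mini-batch cost is
\[
U_{n,b}(w)=\frac1{|\mathcal B_n|}\sum_{B\in\mathcal B_n}
f_{\delta_n}\big((Y_t-F_w(Z_t))_{t\in B}\big). \eqno(2)
\]
The ridge term $\delta_n$ prevents a single batch from having cost $-\infty$.
We treat two families $\mathcal B_n$.
\begin{itemize}
\item \emph{Fixed batches}: the $\lfloor n/b\rfloor$ consecutive blocks of $b$
indices.
\item \emph{Random batches}: all subsets of $\{1,\dots,n\}$ of size $b$. Then (2)
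is the mean cost of a batch drawn at random from the sample.
\end{itemize}

We show that the minimiser of (2) is consistent, and that it remains so for
noises on which $U_n$ fails. The reason is that $E f_\delta(\eps_1,\dots,\eps_b)$
is a concave and translation invariant function of $\mu$. Like an entropy, it
therefore increases when an independent variable is added to the noise. A wrong
value of $w$ adds exactly such a variable to the residuals.

The principle is that of minimum entropy regression (Wolsztynski et al.\ (2005)),
but no density is estimated here. Several ideas in the proof of concavity come
from elsewhere. Pronzato et al.\ (2017) prove concavity for a power of the
expected determinant, which depends only on the covariance matrix. Dughmi et
al.\ (2011) obtain the concavity of the expected rank of a random set from its
second differences. Bilyk et al.\ (2022, 2023) use kernels that are positive
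definite in two of their arguments, and expand powers of
$1-\langle x,y\rangle^2$ in series. The closest statement that we know is the
log-concavity of the polynomials whose coefficients are powers of principal
minors (Anari et al.\ (2019), Corollary 1.8). We need a strict form, uniform as
the ridge vanishes, and we prove it directly.

\head{1.2. TESTING THE NUMBER OF PARAMETERS}

Let $q<K$ and $\W_q=\{w\in\W: w_{q+1}=\dots=w_K=0\}$. To test
$H_0: w^0\in\W_q$, we use
\[
T_{n,b}=\frac{n(b-d-2)}{b}
\Big(\min_{\W_q}U_{n,b}-\min_{\W}U_{n,b}\Big). \eqno(3)
\]
With fixed batches its limit is $\chi^2_{K-q}$, whether the noise is Gaussian,
skewed or Cauchy. The constant in (3) does not depend on $\mu$.

The usual robust cost functions do not have this property. The drop in the rank
dispersion of Jaeckel (1972) has to be divided by an estimated functional of the
noise density (McKean and Hettmansperger (1976)). For multidimensional
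M-estimators the limit is a quadratic form with unknown weights (Bai et al.\
(1992)). Other methods do avoid moments. Hallin et al.\ (2023) give rank score
tests for linear models. Empirical likelihood (Qin and Lawless (1994)) can be
applied to a bounded estimating equation, if that equation identifies the
parameter. Alquier and Gerber (2024) give robust estimators for a parametric
conditional law. In (2), one explicit cost provides both the global
identification of a nonlinear model and the calibration of the test.

For $d=1$, a weighted sum of logarithms of within-group sums of squares appears
in the estimator of Neyman and Scott (1948) for the common mean of Gaussian
groups. The number $b-d-2$ is also familiar: $(\det S)^{-(b-d-2)/2}$ is the
harmonic function used as a prior by Matsuda and Komaki (2015). We have not found
the estimator (2) or the test (3) in the literature.

\paragraph{Organisation of the paper.}
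Section 2 states four theorems, on consistency, asymptotic normality, the test,
and the removal of the ridge. Section 3 compares the estimator with GLS on
examples that can be computed by hand. The proofs of the theorems are in the
appendix.

\head{2. ASYMPTOTIC PROPERTIES}

Throughout, $d$, $K$ and $b$ are fixed, and
\[
c:=b-d-2\geq1 .
\]
The ridge is any positive sequence such that $\delta_n\to\delta\in[0,\infty)$ and
$\delta_n\geq n^{-a}$ for some $a>0$ and all large $n$. The main case is
$\delta=0$, for instance $\delta_n=n^{-2}$. Let $\hat W_n$ be a measurable
minimiser of (2) on $\W$. Unless one family of batches is named, the statements
hold for both. We write $\preceq$ for the usual order on symmetric matrices.

\paragraph{Conditions for the consistency (C).}
\begin{enumerate}
\item $\W$ is compact and contains $w^0$. If $w\in\W$ and $F_w(Z)-F_{w^0}(Z)$ is
almost surely constant, then $w=w^0$.
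\item $\mu$ is not concentrated on an affine hyperplane.
\item $\|F_w(z)-F_{w'}(z)\|\leq m(z)\|w-w'\|$ on $\W$, with $Em(Z)<\infty$.
\end{enumerate}
The first condition says that the model is identifiable at $w^0$ once a free
constant is added to it. The second replaces the invertibility of $\Gamma_0$.

\paragraph{Theorem 1.}
Under the conditions (C), $\hat W_n\to w^0$ almost surely.

\vskip 3mm
For a vanishing ridge, the limit laws require the noise not to be too
concentrated near a hyperplane. We say that $\mu$ has \emph{exponent} $\gamma>0$
if, for some $C_0$,
\[
P\big(|u^T\eps-\alpha|\leq r\big)\leq C_0r^\gamma
\quad\text{for all }\|u\|=1,\ \alpha\in\R,\ r>0. \eqno(4)
\]
This puts no restriction on the tails. The exponent is $1$ when the projections
$u^T\eps$ have uniformly bounded densities. This covers nondegenerate Gaussian,
Student and Cauchy vectors, vectors with independent components of bounded
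density, and the sum of any of these with an arbitrary independent vector.

\paragraph{Conditions for the asymptotic normality (AN).}
\begin{enumerate}
\item $w^0$ is interior to $\W$, and $Em(Z)^p<\infty$ for some $p>2$. On a ball
around $w^0$, $w\mapsto F_w(z)$ is twice continuously differentiable, with
second derivatives bounded by a function $m_2(z)$ such that $Em_2(Z)<\infty$.
\item Let $\dot F(z)$ be the $d\times K$ Jacobian matrix at $w^0$, and let
$X=\dot F(Z)-E\dot F(Z)$. The matrix $E(X^TX)$ is invertible.
\item Either $\delta>0$, or $\mu$ has an exponent $\gamma$ with $\gamma(b-d)>2$.
\end{enumerate}
If $\gamma=1$, the third condition holds for every $b\geq d+3$. For an MLP we can
take $m(z)=C(1+\|z\|)$ and $m_2(z)=C(1+\|z\|^2)$, so a moment of $Z$ of order
larger than $2$ is sufficient.

Let $S=S(\eps_1,\dots,\eps_b)$, $R=(S+\delta I_d)^{-1}$ and
$e_t=\eps_t-\bar\eps$. Define
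\[
\Omega_1=E\big((b-1-\tr(RS))R-RSR\big),\qquad \Omega_2=E(RSR),
\]
\[
\Omega_3=b\,E(\psi\psi^T),\qquad\text{where }\psi=E(Re_1\mid\eps_1).
\]
These matrices are finite under (AN). Write $\I(\Omega)=E(X^T\Omega X)$ and
$H=\I(\Omega_1)$. Put $V=\I(\Omega_2)$ for fixed batches and $V=\I(\Omega_3)$ for
random batches.

\paragraph{Theorem 2.}
Under the conditions (C) and (AN), $H$ is positive definite, $cV\preceq H$, and
\[
\sqrt n(\hat W_n-w^0)\stackrel{\mathcal D}{\to}
\mathcal N\big(0,\,bH^{-1}VH^{-1}\big).
\]
If $\delta=0$ and the batches are fixed, then $cV=H$ and the covariance matrix is
\[
\Sigma_b=\frac{b}{(b-d-2)^2}\,\I\big(E(S^{-1})\big)^{-1}.
\]
If $\delta=0$ and the batches are random, it is at most $\Sigma_b$.

\paragraph{Remark.}
The identity $cV=H$ relates the variance of the gradient to the mean Hessian, as
the information identity does for a true likelihood. Here it holds whatever the
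law of the noise. It comes from an average over the inputs, conditionally on the
noise.

\paragraph{Theorem 3.}
Under the conditions (C) and (AN) and the hypothesis $H_0$:
\begin{enumerate}
\item If $\delta=0$ and the batches are fixed,
$T_{n,b}\stackrel{\mathcal D}{\to}\chi^2_{K-q}$.
\item In all cases,
$T_{n,b}\stackrel{\mathcal D}{\to}\sum_{i=1}^{K-q}\lambda_i\chi^2_{i,1}$, with
independent $\chi^2_1$ variables and weights $0\leq\lambda_i\leq1$.
\end{enumerate}
Under (C), if $H_0$ is false and $\W_q$ is not empty, $T_{n,b}\to\infty$ almost
surely.

\vskip 3mm
Thus the $\chi^2_{K-q}$ quantiles always give an asymptotically valid test. With
a constant ridge, this is true for every noise that does not lie in a hyperplane,
including discrete ones.

Without the ridge, an invertible affine change of the outputs only adds a
constant to the cost. The last theorem says when this invariant version can be
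used.

\paragraph{Theorem 4.}
If $\mu$ has an exponent $\gamma$ with $\gamma(b-d)>K$, Theorems 1 to 3 remain
true with $\delta_n=0$ for all $n$. For $\gamma=1$ this requires $b>d+K$, and the
requirement is sharp. Indeed, whenever $d+3\leq b\leq d+K$, there is a Gaussian
linear model satisfying (C) and (AN) with the following property. For every open
ball in $\W$, almost surely, the cost without ridge takes the value $-\infty$ in
that ball for all large $n$.

\head{3. EXAMPLES}

In this section $\delta=0$. The comparisons are analytic, and we report no
simulation.

\head{3.1. A NOISE WITH A COVARIANCE MATRIX}

Suppose that the noise has covariance matrix $\Gamma_0$. When a free constant is
added to the model, GLS estimates $w$ with asymptotic covariance
$\Sigma_*=\I(\Gamma_0^{-1})^{-1}$, and so does $U_n$ (Rynkiewicz (2008),
Theorem 2). We have $E(S)=(b-1)\Gamma_0$. Matrix inversion is convex for
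$\preceq$, so $E(S^{-1})\succeq\Gamma_0^{-1}/(b-1)$. This gives the following
bound, in the spirit of that of Hodges and Lehmann (1956) for rank tests.

\paragraph{Corollary.}
Under the conditions (C) and (AN), for every noise with a covariance matrix,
\[
\Sigma_b^{-1}\succeq\frac{(b-d-2)^2}{b(b-1)}\,\Sigma_*^{-1}
\succeq\Big(1-\frac{2d+3}{b}\Big)\Sigma_*^{-1}.
\]

With two outputs and $b=128$, the efficiency is therefore never below $0.94$. For
a Gaussian noise $S$ is a Wishart matrix and $E(S^{-1})=\Gamma_0^{-1}/c$, so the
efficiency with fixed batches is exactly $1-(d+2)/b$.

There is no bound in the other direction. Take
$\mu=(1-\eta)\mathcal N(0,I_d)+\eta\,\mathcal N(0,\tau^2I_d)$. Keeping only the
batches drawn entirely from the first component gives
$E(S^{-1})\succeq(1-\eta)^bI_d/c$. Hence
\[
\Sigma_b^{-1}\succeq\frac cb(1-\eta)^b(1-\eta+\eta\tau^2)\,\Sigma_*^{-1},
\]
and the factor tends to infinity with $\tau$.

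\head{3.2. A CAUCHY NOISE, AND THE ROLE OF CENTRING}

Take $d=1$, $F_w(z)=wz$ with $w$ in a compact interval, $Z=\pm1$ with equal
probabilities, and a standard Cauchy noise. The minimiser of $U_n$ is the
projection on the interval of $w^0+\frac1n\sum_tZ_t\eps_t$. This sum has a
standard Cauchy error for every $n$, so the estimator is not consistent. Now cut
the same data into groups of four and use the same cost, centred in each group.
By Theorem 4 no ridge is needed. The estimator converges at rate $\sqrt n$, and
$n/4$ times the drop in the cost has a $\chi^2_1$ limit under $H_0$.

The centring in (2) matters even for a centred noise. Without it, for the model
$F_w(z)=wz$, the expected derivative of the cost of a batch at $w^0$ is
\[
-2E(Z)\,E\Big(\sum_{t\leq b}\eps_t\Big/\sum_{t\leq b}\eps_t^2\Big).
\]
Let the noise equal $1$ with probability $1-\eta$ and $-(1-\eta)/\eta$ otherwise.
It is centred, but the last expectation tends to $1$ as $\eta\to0$. So, for small
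$\eta$ and $E(Z)\neq0$, the true parameter is not a stationary point of the
expected cost.

\head{4. CONCLUSION}

Computing the log-determinant on centred mini-batches keeps the main properties
of the full-sample cost and removes its moment conditions. The efficiency lost is
at most $(2d+3)/b$, and the test only needs the factor $(b-d-2)/b$. With a ridge,
the batch size may be much smaller than the number of weights.

The results have limits. They use the independence of the noise and the inputs,
and not only a zero conditional mean. They concern global minimisers, and say
nothing about the convergence of a training algorithm. They do not cover
autoregressive models or MLPs with redundant hidden units.

\head{5. APPENDIX}

We identify a batch $x$ with the $b\times d$ matrix whose rows are the $x_t^T$,
and $\|x\|$ is its Frobenius norm. For square matrices, $\|\cdot\|$ is the
operator norm. With $\Pi=I_b-\frac1b\mathbf 1\mathbf 1^T$ we have
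$S(x)=x^T\Pi x$. Put $R_\delta(x)=(S(x)+\delta I_d)^{-1}$. The constants $C$ do
not depend on $n$ or $w$.

For a symmetric function $g$ of a batch of observations, $\av g$ is its average
over $\mathcal B_n$. We use three standard facts.
\begin{enumerate}
\item[(i)] If $g$ is integrable, $\av g\to Eg$ almost surely.
\item[(ii)] For $r\geq2$, $\|\av g-Eg\|_{L^r}\leq C_rn^{-1/2}\|g\|_{L^r}$.
\item[(iii)] If $g$ is centred and square integrable, $\sqrt{n/b}\,\av g$ is
asymptotically centred normal. The covariance is $E(gg^T)$ for fixed batches. It
is $b\,E(g_1g_1^T)$ for random batches, where $g_1=E(g\mid Z_1,\eps_1)$.
\end{enumerate}
For fixed batches these are the law of large numbers, the
Marcinkiewicz--Zygmund inequality and the central limit theorem. For random
batches $\av g$ is a U-statistic, and (i) and (iii) are in Serfling (1980),
Chapter 5. It is also the mean, over all orderings of the sample, of the averages
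with fixed batches, which gives (ii).

Let $\beps=(\eps_1,\dots,\eps_b)$. Let $D(w)$ be the batch with entries
$F_w(Z_t)-F_{w^0}(Z_t)$, and let $M=(\sum_{t\leq b}m(Z_t)^2)^{1/2}$. Then
$\|D(w)-D(w')\|\leq M\|w-w'\|$, and
\[
U_{n,b}(w)-U_{n,b}(w^0)=\av{\ell_n(w)},\qquad
\ell_n(w):=f_{\delta_n}(\beps-D(w))-f_{\delta_n}(\beps).
\]

Let $\delta>0$ and let $x,v$ be batches. If $u^T(S(x)+\delta I_d)u=1$, the
triangle inequality gives
\[
\big(\|\Pi(x+v)u\|^2+\delta\|u\|^2\big)^{1/2}\leq1+\|v\|\,\|R_\delta(x)\|^{1/2}.
\]
This bounds the eigenvalues of $R_\delta(x)(S(x+v)+\delta I_d)$, and so
\[
f_\delta(x+v)-f_\delta(x)\leq2d\log\big(1+\|v\|\,\|R_\delta(x)\|^{1/2}\big).
\eqno(5)
\]
Exchanging $x$ and $x+v$, we also obtain
\[
|f_\delta(x+v)-f_\delta(x)|\leq2d\log\big(1+\|v\|/\sqrt\delta\big)
\leq2d\|v\|/\sqrt\delta. \eqno(6)
\]
These bounds do not grow with $x$, which is why differences of costs need no
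moment of the noise.

\paragraph{Proof of theorem 1.}
Let $\nu$ be a law on $\R^d$ with a first moment. Let $\xi=(\xi_1,\dots,\xi_b)$
be i.i.d.\ with law $\nu$ and independent of $\beps$. For $\delta>0$, put
\[
J_\delta(\nu)=E\big(f_\delta(\beps+\xi)-f_\delta(\beps)\big),
\]
which is finite by (6). We have $E\ell_n(w)=J_{\delta_n}(\nu_w)$, where $\nu_w$
is the law of $F_{w^0}(Z)-F_w(Z)$.

\paragraph{Lemma 1.}
We have $J_\delta(\nu)\geq0$. Assume (C)-2. Let $\delta_j>0$ converge to
$\delta\in[0,\infty)$, and let laws $\nu_j$ with first moments converge weakly to
a law $\nu$ that is not a point mass. Then $\liminf_jJ_{\delta_j}(\nu_j)>0$.

\paragraph{Proof:}
\emph{Step 1: the cost as a function of two points.}
For $y\in\R^d$ let $\tilde y=(1,y^T)^T$. For $x=(x_3,\dots,x_b)$ let
\[
A=A_{\delta,x}=\sum_{t=3}^b\tilde x_t\tilde x_t^T+
\delta\begin{pmatrix}0&0\\0&I_d\end{pmatrix}.
\]
This matrix is positive definite if $\delta>0$, and also if $\delta=0$ and the
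$x_t$ span $\R^d$ affinely. In these cases put
\[
\kappa(y)=1+\tilde y^TA^{-1}\tilde y,\qquad
\phi(y)=\phi_{\delta,x}(y)=\frac{A^{-1/2}\tilde y}{\sqrt{\kappa(y)}},
\]
so that $\|\phi(y)\|<1$. The Schur complement formula and the formula for a rank
two update give
\begin{align*}
b\det\big(S(y,y',x)+\delta I_d\big)
&=\det\big(A+\tilde y\tilde y^T+\tilde y'\tilde y'^T\big)\\
&=\det A\;\kappa(y)\,\kappa(y')\,\big(1-\langle\phi(y),\phi(y')\rangle^2\big).
\end{align*}
For a finite signed measure $\sigma$, define
\[
\|\sigma\|_{\delta,x}^2=\sum_{k\geq1}2^{-k}
\Big\|\int\phi^{\otimes2k}\,d\sigma\Big\|^2
=\iint\sum_{k\geq1}2^{-k}\langle\phi(y),\phi(y')\rangle^{2k}
\,d\sigma(y)\,d\sigma(y'),
\]
where tensors have the Euclidean norm. The last integrand is between $0$ and $1$.

Let $\sigma$ have compact support and total mass zero. The terms of
$f_\delta(y,y',x)$ that do not depend on both $y$ and $y'$ vanish when integrated
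against $\sigma\otimes\sigma$. The series of $\log(1-\langle\phi,\phi\rangle^2)$
converges uniformly on the support. Hence
\[
\iint f_\delta(y,y',x)\,d\sigma(y)\,d\sigma(y')
=-\sum_{k\geq1}\frac1k\Big\|\int\phi^{\otimes2k}\,d\sigma\Big\|^2
\leq-\|\sigma\|_{\delta,x}^2. \eqno(7)
\]

\emph{Step 2: concavity.}
Let $\delta>0$. For a law $\pi$ with compact support, put
$\mathcal E(\pi)=\int f_\delta\,d\pi^{\otimes b}$. Take two such laws $\pi_0$ and
$\pi_1$, and put $\sigma=\pi_1-\pi_0$, $\pi_s=\pi_0+s\sigma$ and
$g(s)=\mathcal E(\pi_s)$. Since $f_\delta$ is symmetric and $\pi_s\geq s\pi_1$ for
$0\leq s\leq1$, (7) gives
\[
g''(s)\leq-b(b-1)s^{b-2}\int\|\sigma\|^2_{\delta,x}\,d\pi_1^{\otimes(b-2)}(x).
\]
As $b(b-1)\int_0^1(1-s)s^{b-2}ds=1$, Taylor's formula yields
\[
\mathcal E(\pi_1)\leq\mathcal E(\pi_0)
+b\int f_\delta\,d\big(\sigma\otimes\pi_0^{\otimes(b-1)}\big)
-\int\|\sigma\|^2_{\delta,x}\,d\pi_1^{\otimes(b-2)}(x).
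\]

Suppose first that $\mu$ and $\nu$ have compact supports. Take $\pi_0=\mu*\nu$
and $\pi_1=\mu_v$, the translate of $\mu$ by $v$. Then
$\mathcal E(\mu_v)=\mathcal E(\mu)$. Integrate the inequality with respect to
$\nu(dv)$. The term linear in $\sigma$ disappears, because
$\int\mu_v\,\nu(dv)=\mu*\nu$. We get
\[
J_\delta(\nu)\geq E\,\big\|\mu_{\xi_1}-\mu*\nu\big\|^2_{\delta,\,x+\xi_1}\geq0,
\eqno(8)
\]
where $x=(\eps_3,\dots,\eps_b)$ and $\xi_1$ is added to each entry of $x$.

For general $\mu$ and $\nu$, replace each variable by $0$ when its norm exceeds a
level, and let the level tend to infinity. The left side of (8) converges by (6)
and dominated convergence. The middle term is the expectation of a bounded
function of finitely many independent copies of $\eps$ and $\xi_1$, so it
converges too. Thus (8) holds in general.

\emph{Step 3: strict positivity.}
Let $G$ be the event that $\eps_3,\dots,\eps_b$ span $\R^d$ affinely. It has
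positive probability, by (C)-2 and because $b-2\geq d+1$. By Skorokhod's theorem,
choose $v_j$ with law $\nu_j$ and $v$ with law $\nu$, independent of $x$, such
that $v_j\to v$ almost surely. On $G$, the bounded functions
$\phi_{\delta_j,x+v_j}$ converge to $\phi_{\delta,x+v}$ uniformly on compact sets,
even when $\delta=0$. Moreover $\mu_{v_j}\to\mu_v$ and $\mu*\nu_j\to\mu*\nu$
weakly. So each term of the series defining the norm converges, and (8) and
Fatou's lemma give
\[
\liminf_jJ_{\delta_j}(\nu_j)\geq
E\big(1_G\,\|\mu_v-\mu*\nu\|^2_{\delta,x+v}\big).
\]

Suppose that the right side is zero. Then, for $\nu$-almost every $v$, there is
an $x$ for which $\phi=\phi_{\delta,x+v}$ is defined and the bounded matrix
$\phi(y)\phi(y)^T$ has the same moments under $\mu_v$ and under $\mu*\nu$. It
therefore has the same law under both. Now $y$ is a measurable function of this
matrix, since $A^{1/2}\phi(y)\phi(y)^TA^{1/2}$ is a positive multiple of
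$\tilde y\tilde y^T$, whose first entry is $1$. Hence $\mu_v=\mu*\nu$ for
$\nu$-almost every $v$. Distinct translates of a probability measure are
distinct, so $\nu$ is a point mass, a contradiction. $\blacksquare$

\paragraph{Lemma 2.}
Under the conditions (C), almost surely,
\[
\sup_{w\in\W}\big|\av{\ell_n(w)}-E\ell_n(w)\big|=O(n^{-1/3}).
\]

\paragraph{Proof:}
By (6), $|\ell_n(w)|\leq C(\log n+\log(1+M))$, and $\log(1+M)$ has moments of all
orders. By (ii) and Markov's inequality, for each $w$ and each $r\geq2$, the
deviation exceeds $n^{-1/3}$ with probability at most $C_r(n^{-1/6}\log n)^r$.

Take a net of $\W$ with mesh $n^{-1-a/2}$ and $O(n^{K(1+a/2)})$ points. For $r$
large enough, the Borel--Cantelli lemma gives the bound on the net. By (6) again,
$\ell_n$ is Lipschitz with constant $2dMn^{a/2}$. Passing from the net to $\W$
thus costs at most $2d(\av M+EM)/n$, which is $O(1/n)$ by (i). $\blacksquare$

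\vskip 3mm
The map $w\mapsto\nu_w$ is weakly continuous, and $\nu_w$ is not a point mass
when $w\neq w^0$. By Lemma 1 and the compactness of $\W$, for every $r>0$,
\[
\liminf_n\ \inf_{w\in\W,\ \|w-w^0\|\geq r}E\ell_n(w)>0. \eqno(9)
\]
On the other hand $\av{\ell_n(\hat W_n)}\leq\av{\ell_n(w^0)}=0$. By Lemma 2,
almost surely $\|\hat W_n-w^0\|<r$ for all large $n$. $\blacksquare$

\paragraph{Proof of theorem 2.}
We first bound the probability that a batch is nearly flat. Let $s(x)$ be the
square root of the smallest eigenvalue of $S(x)$.

\paragraph{Lemma 3.}
If (4) holds, then $P(s(\beps+v)\leq r)\leq Cr^{\gamma(b-d)}$ for all $r>0$ and
all deterministic batches $v$, with $C$ independent of $v$.

\paragraph{Proof:}
Put $x=\beps+v$. If $s(x)\leq r$, all the $x_t$ are within $r$ of some affine
hyperplane. Their projections $x'_t$ on it span an affine space of dimension
$k-1$, with $k\leq d$. Choose $k$ of them that span a simplex of maximal volume
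in that space. By Cramer's rule, every $x'_t$ is an affine combination of these
with coefficients in $[-1,1]$.

It follows that there is a set $T$ of $d$ indices such that every $x_t$ is within
$(d+1)r$ of the affine hull of $(x_j)_{j\in T}$. For a fixed $T$, condition on
$(x_j)_{j\in T}$. Their hull lies in a hyperplane, and the other $b-d$ points are
independent. So (4) and a union bound over $T$ give the bound
$\binom bd\big(C_0(d+1)^\gamma r^\gamma\big)^{b-d}$. $\blacksquare$

\vskip 3mm
Put $R_n=R_{\delta_n}(\beps)$ and $e=\Pi\beps$, so that $S=e^Te$ and
$\|eR_n^{1/2}u\|\leq\|u\|$ for all $u$. Put $\rho=\|S^{-1}\|$ if $\delta=0$, and
$\rho=1/\inf_n\delta_n$ if $\delta>0$. In both cases $\|R_n\|\leq\rho$ and
$R_n\to R$ almost surely. Let $\Lambda=M\sqrt\rho$. By (AN), Lemma 3 and the
independence of $M$ and $\rho$, we can fix $\theta\in(0,1]$ such that
\[
E\rho<\infty\quad\text{and}\quad E\Lambda^{2+2\theta}<\infty .
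\]
From now on, $h=w-w^0$.

\subparagraph{Expansion of the cost of one batch.}
For a batch $D$, define the quadratic form
\[
Q_n(D)=\tr\big(R_nD^T(\Pi-eR_ne^T)D\big)-\tr\big((R_ne^TD)^2\big).
\]
We claim that, with $D=D(w)$,
\[
\big|\ell_n(w)+2\tr(R_ne^TD)-Q_n(D)\big|
\leq C(\Lambda\|h\|)^{2+\theta}\big(1+L_n(w)\big), \eqno(10)
\]
where $L_n(w)=\log\big(1+\|D\|\,\|R_{\delta_n}(\beps-D)\|^{1/2}\big)$.

Put $u=\|D\|\,\|R_n\|^{1/2}$, so that $u\leq\Lambda\|h\|$. We have
$\ell_n(w)=\log\det(I_d+B)$, where
\[
B=R_n^{1/2}\big(-e^TD-D^Te+D^T\Pi D\big)R_n^{1/2},\qquad\|B\|\leq2u+u^2.
\]
If $u\leq1/5$, then $\|B\|\leq1/2$ and
\[
\ell_n(w)=\tr B-\tfrac12\tr B^2+O(u^3)=-2\tr(R_ne^TD)+Q_n(D)+O(u^3).
\]
If $u>1/5$, we bound the three terms of (10) separately. By (5), used in both
directions, $|\ell_n(w)|\leq2d(u+L_n(w))$. The other two terms are at most $Cu$
and $Cu^2$. This proves (10).

\subparagraph{Average over the inputs.}
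Let $D$ be independent of $\beps$, with i.i.d.\ rows of covariance matrix
$\Sigma$. Since $e^T\mathbf1=0$ and $\Pi\mathbf1=0$, neither $\tr(R_ne^TD)$ nor
$Q_n(D)$ changes when the rows of $D$ are centred at their expectation. For
centred rows $D_t^T$, we have $E(D^TND)=\tr(N)\Sigma$ for every fixed $b\times b$
matrix $N$. Also
\[
\tr\big((R_ne^TD)^2\big)=\sum_{i,j}(D_i^TR_ne_j)(D_j^TR_ne_i),
\]
and only the terms with $i=j$ have a nonzero conditional mean. Therefore
\[
E\big(\tr(R_ne^TD)\mid\beps\big)=0,\qquad
E\big(Q_n(D)\mid\beps\big)=\tr(\Sigma\,\mathcal H_n), \eqno(11)
\]
where $\mathcal H_n=(b-1-\tr(R_nS))R_n-R_nSR_n$. Since $\tr(R_nS)\leq d$ and
$R_nSR_n\preceq R_n$,
\[
\mathcal H_n\succeq cR_n\succeq cR_nSR_n. \eqno(12)
\]

The same inequalities hold with $R$ in place of $R_n$. So
$\Omega_1\succeq cE(R)$, and $H$ is positive definite by (AN)-2. Also
$\Omega_1\succeq c\,\Omega_2$. By Jensen's inequality and exchangeability,
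$\Omega_3\preceq bE(Re_1e_1^TR)=\Omega_2$. Hence $cV\preceq H$. If $\delta=0$,
then $\tr(RS)=d$ and $RSR=S^{-1}$, so that
\[
\Omega_1=c\,\Omega_2=c\,E(S^{-1}). \eqno(13)
\]

\subparagraph{A preliminary rate.}
All the moments of $L_n(w)$ are bounded uniformly in $n$ and $w$. Indeed,
\[
L_n(w)\leq\log(1+CM)+\log\big(1+\|R_{\delta_n}(\beps-D)\|^{1/2}\big).
\]
The last term is bounded if $\delta>0$. If $\delta=0$, it has an exponential tail
by Lemma 3, applied conditionally on the inputs. By H\"older's inequality, the
right side of (10) then has expectation at most $C\|h\|^{2+\theta}$.

Let $\Sigma(w)$ be the covariance matrix of $F_w(Z)-F_{w^0}(Z)$. By (11) and
(12),
\[
E\ell_n(w)\geq c\,\tr\big(\Sigma(w)E(R_n)\big)-C\|h\|^{2+\theta}.
\]
Here $E(R_n)$ is at least $E\big((S+\sup_j\delta_j\,I_d)^{-1}\big)$, a fixed
positive definite matrix. By dominated convergence,
$\tr\Sigma(w)=E\|Xh\|^2+o(\|h\|^2)$. Together with (AN)-2 and (9), this gives a
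constant $c_0>0$ such that $E\ell_n(w)\geq c_0\|h\|^2$ on all of $\W$, for large
$n$. By Lemma 2, almost surely,
\[
\av{\ell_n(w_n)}\leq o(1/n)\quad\Longrightarrow\quad\|w_n-w^0\|=O(n^{-1/6})
\eqno(14)
\]
for every sequence $w_n$ in $\W$.

\paragraph{Lemma 4.}
Let $X_t=\dot F(Z_t)-E\dot F(Z)$ and $G_n=\av{\sum_tX_t^TR_ne_t}$. Under (C) and
(AN), $\sqrt{n/b}\,G_n\stackrel{\mathcal D}{\to}\mathcal N(0,V)$. Moreover,
uniformly for $\|h\|\leq r_n:=n^{-1/7}$,
\[
\av{\ell_n(w^0+h)}=-2h^TG_n+h^THh+o_P(1)\|h\|^2. \eqno(15)
\]

\paragraph{Proof:}
The variable $\sum_tX_t^TR_ne_t$ is centred. By dominated convergence it tends in
$L^2$ to $g=\sum_tX_t^TRe_t$. By (ii), $\sqrt n(G_n-\av g)\to0$ in probability.
The $X_t$ are centred, independent, and independent of $\beps$. Hence
$E(gg^T)=\I(\Omega_2)$ and $E(g\mid Z_1,\eps_1)=X_1^T\psi$. The first claim
follows from (iii).

For the second claim we average (10) over the batches. We treat its three parts
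in turn.

\emph{The remainder.} We have $\max_{t\leq n}m(Z_t)=O_P(n)$ and
$\delta_n\geq n^{-a}$. So $L_n(w)=O_P(\log n)$ uniformly over $w$ and over all
batches. By (i), the averaged remainder is at most
$O_P(r_n^\theta\log n)\|h\|^2=o_P(1)\|h\|^2$.

\emph{The linear term.} Write $D(w)=D^{(1)}(h)+D^{(2)}(h)+D^{(3)}(h)$, where the
first two terms are the linear and quadratic terms of the Taylor expansion at
$w^0$. For $\|h\|\leq r_n$ we have $\|D^{(3)}(h)\|\leq\omega_n\|h\|^2$, where
$\omega_n$ depends only on the inputs and $E\omega_n\to0$, by (AN)-1 and
dominated convergence. Then:
\begin{itemize}
\item $\av{\tr(R_ne^TD^{(1)}(h))}=h^TG_n$, because $\sum_te_t=0$.
\item $\tr(R_ne^TD^{(2)}(h))$ is a quadratic form in $h$. Its coefficients are
centred, because $e^T\mathbf1=0$, and they converge in $L^1$. By (i), their
averages are $o_P(1)$.
\item The average of $|\tr(R_ne^TD^{(3)}(h))|$ is at most
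$C\av{\sqrt\rho\,\omega_n}\|h\|^2$, and $E(\sqrt\rho\,\omega_n)\to0$.
\end{itemize}

\emph{The quadratic term.} Let
$\omega'_n=\sup_{0<\|h\|\leq r_n}\|D(w)-D^{(1)}(h)\|/\|h\|$. Then
$\omega'_n\leq2M$, $\omega'_n\to0$, and
\[
\big|Q_n(D(w))-Q_n(D^{(1)}(h))\big|\leq C\rho M\omega'_n\|h\|^2 .
\]
The coefficient $\rho M\omega'_n$ tends to $0$ in $L^1$. Finally, the
coefficients of the quadratic form $Q_n(D^{(1)}(h))$ converge in $L^1$. By (11),
applied with $\Sigma=E(Xhh^TX^T)$, its expectation tends to $h^THh$. By (i), its
average is $h^THh+o_P(1)\|h\|^2$. This proves (15). $\blacksquare$

\vskip 3mm
Put $\hat h=\hat W_n-w^0$. By (14), $\|\hat h\|\leq r_n$ for large $n$, so (15)
applies at $\hat h$. Comparing the costs at $\hat h$ and at $0$ gives
$\hat h=O_P(n^{-1/2})$. Now let $\tilde h=H^{-1}G_n$. The point $w^0+\tilde h$ is
in $\W$ with probability tending to one. Comparing the costs at $\hat h$ and at
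$\tilde h$ gives $(\hat h-\tilde h)^TH(\hat h-\tilde h)\leq o_P(1/n)$. Hence
\[
\hat h=H^{-1}G_n+o_P(n^{-1/2}),\qquad
\min_\W\av{\ell_n}=-G_n^TH^{-1}G_n+o_P(1/n). \eqno(16)
\]
The limit law follows from Lemma 4. The statements for $\delta=0$ follow from
(13) and $\Omega_3\preceq\Omega_2$. $\blacksquare$

\paragraph{Proof of theorem 3.}
Let $H_q^-$ be the inverse of the upper left $q\times q$ block of $H$, completed
by zeros to a $K\times K$ matrix. Under $H_0$, the argument leading to (16)
applies to $\W_q$ and gives
\[
\min_{\W_q}\av{\ell_n}=-G_n^TH_q^-G_n+o_P(1/n).
\]
Therefore
\[
T_{n,b}=\zeta_n^T\Pi_0\zeta_n+o_P(1),\qquad
\zeta_n=\sqrt{cn/b}\;H^{-1/2}G_n,
\]
where $\Pi_0=I_K-H^{1/2}H_q^-H^{1/2}$ is an orthogonal projector of rank $K-q$.
By Lemma 4, $\zeta_n$ is asymptotically centred normal with covariance
$cH^{-1/2}VH^{-1/2}$. This matrix is at most $I_K$, and it equals $I_K$ when
$\delta=0$ and the batches are fixed. Both limits follow.

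If $H_0$ is false, the compact set $\W_q$ is at a positive distance from $w^0$.
By (9) and Lemma 2, $\liminf T_{n,b}/n>0$ almost surely. $\blacksquare$

\paragraph{Proof of theorem 4.}
The function $s$ is the smallest singular value of $\Pi x$, so it is
$1$-Lipschitz. Since $Em(Z)<\infty$, almost surely $\max_{t\leq n}m(Z_t)\leq n$
for large $n$. Let $r=n^{-a'}$, and take a net of $\W$ with mesh $r/(n\sqrt b)$
and $O((n/r)^K)$ points.

Suppose that $\max_{t\leq n}m(Z_t)\leq n$ and that $s(\beps-D(w))\leq r$ for some
batch and some $w\in\W$. Then $s(\beps-D(w'))\leq2r$ for the same batch and some
$w'$ in the net. By Lemma 3, the latter event has probability at most
\[
Cn^b(n/r)^Kr^{\gamma(b-d)}.
\]
As $\gamma(b-d)>K$, this is summable in $n$ if $a'$ is large enough. So, almost
surely for large $n$, we have $s(\beps-D(w))>r$ for all batches and all $w$.

Now $0\leq f_\delta(x)-f_0(x)\leq d\delta/s(x)^2$. The cost without ridge and the
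cost with ridge $n^{-2a'-2}$ thus differ by at most $dn^{-2}$, uniformly on $\W$.
The proofs above are unchanged if the costs are minimised only up to $o(1/n)$.
This proves the first statement.

For the second, take $F_w(z)=(w^Tz,0,\dots,0)^T$, with $Z\sim\mathcal N(0,I_K)$
and $\eps\sim\mathcal N(0,I_d)$. Let $\W$ be a closed ball centred at $w^0$, and
let $O\subset\W$ be an open ball. Condition on the inputs of one batch and on the
last $d-1$ columns $\beps^2,\dots,\beps^d$ of its noise. Since $b\leq d+K$, the
linear map
\[
(h,\beta)\mapsto(h^TZ_t)_{t\leq b}+\beta_1\mathbf1+\sum_{j=2}^d\beta_j\beps^j
\]
from $\R^K\times\R^d$ to $\R^b$ is almost surely onto, and hence open. With
positive probability, the first column $\beps^1$ lies in the image of
$(O-w^0)\times\R^d$. In that case $S(\beps-D(w))$ is singular for some $w\in O$.
Almost surely one of the consecutive blocks has this property, and from then on
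the cost without ridge is $-\infty$ at that $w$. $\blacksquare$

\head{BIBLIOGRAPHY}

\setlength{\parindent}{0pt}\setlength{\parskip}{3mm}

Alquier, P. and Gerber, M. (2024). Universal robust regression via maximum mean
discrepancy. {\it Biometrika}, {\bf 111}, 71--92.

Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C. (2019). Log-concave
polynomials II: high-dimensional walks and an FPRAS for counting bases of a
matroid. arXiv:1811.01816.

Bai, Z. D., Rao, C. R. and Wu, Y. (1992). M-estimation of multivariate linear
regression parameters under a convex discrepancy function. {\it Statistica
Sinica}, {\bf 2}, 237--254.

Bilyk, D., Ferizovi\'c, D., Glazyrin, A., Matzke, R. W., Park, J. and Vlasiuk, O.
(2022). Potential theory with multivariate kernels. {\it Mathematische
Zeitschrift}, {\bf 301}, 2907--2935.

Bilyk, D., Ferizovi\'c, D., Glazyrin, A., Matzke, R. W., Park, J. and Vlasiuk, O.
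(2023). Optimal measures for multivariate geometric potentials. arXiv:2303.14258.

Box, G. E. P. and Draper, N. R. (1965). The Bayesian estimation of common
parameters from several responses. {\it Biometrika}, {\bf 52}, 355--365.

Dughmi, S., Roughgarden, T. and Yan, Q. (2011). From convex optimization to
randomized mechanisms: toward optimal combinatorial auctions. In {\it Proceedings
of the 43rd ACM Symposium on Theory of Computing}, 149--158.

Hallin, M., Hlubinka, D. and Hudecov\'a, \v S. (2023). Efficient fully
distribution-free center-outward rank tests for multiple-output regression and
MANOVA. {\it Journal of the American Statistical Association}, {\bf 118},
1923--1939.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric
competitors of the $t$-test. {\it Annals of Mathematical Statistics}, {\bf 27},
324--335.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the
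dispersion of the residuals. {\it Annals of Mathematical Statistics}, {\bf 43},
1449--1458.

Matsuda, T. and Komaki, F. (2015). Singular value shrinkage priors for Bayesian
prediction. {\it Biometrika}, {\bf 102}, 843--854.

McKean, J. W. and Hettmansperger, T. P. (1976). Tests of hypotheses based on
ranks in the general linear model. {\it Communications in Statistics, Theory and
Methods}, {\bf 5}, 693--709.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially
consistent observations. {\it Econometrica}, {\bf 16}, 1--32.

Pronzato, L., Wynn, H. P. and Zhigljavsky, A. A. (2017). Extended generalised
variances, with applications. {\it Bernoulli}, {\bf 23}, 2617--2642.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating
equations. {\it Annals of Statistics}, {\bf 22}, 300--325.

Rynkiewicz, J. (2008). Estimation and test for multidimensional regression
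models. arXiv:0802.2676.

Serfling, R. J. (1980). {\it Approximation theorems of mathematical statistics}.
New York: J. Wiley and Sons.

Wolsztynski, E., Thierry, E. and Pronzato, L. (2005). Minimum-entropy estimation
in semi-parametric models. {\it Signal Processing}, {\bf 85}, 937--949.

\end{document}
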